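# On the number of iterations needed for sure screening without the marginal correlation assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Lv (2008) introduced iterative sure independence screening (ISIS) to find relevant predictors that are marginally uncorrelated with the response. Zhang, Jiang and Lan (2018) proved that it does so after polynomially many iterations. We determine what a prescribed number $R$ of iterations can achieve in Gaussian linear models with an unknown, well-conditioned correlation matrix and $\log n\ll\log p\ll n$. Let $s$ bound $\|\beta\|^2/\beta_{\min}^2$ and $\sigma^2/\beta_{\min}^2$. We allow arbitrary scores, and any preprocessing of the design that attaches $p^{o(1)}$ bits to each predictor. Suppose that an ideal selection step keeps exactly the relevant candidates and reveals their coefficients. Then the critical sample size is
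$$2\,s^{1+1/(2^R-1)}\log p .$$
Below it, every algorithm fails on some model. Above it, up to a factor equal to the condition number, a decorrelated ISIS succeeds, although its preprocessing is not claimed to be efficient. The lower bound also holds for arbitrary selection steps if the preprocessing is idle on independent predictors, which covers ISIS, Vanilla ISIS and forward regression. When $\sigma\le\beta_{\min}$, algorithms without ideal selection attain the same upper bound for coefficients of a known common magnitude, and its order for arbitrary coefficients if $R\le2$.

## 1. Introduction

When predictors far outnumber observations, an analysis usually starts by scoring each predictor and discarding those with low scores. Fan and Lv (2008) showed that ranking by marginal correlation keeps all relevant predictors with probability tending to one. This is the sure screening property. Their theorem needs every relevant predictor to be marginally correlated with the response, and much later work has tried to remove that assumption.

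One remedy is to iterate. ISIS (Fan and Lv, 2008), Vanilla ISIS (Fan, Samworth and Wu, 2009) and forward regression (Wang, 2009) rescore the predictors in the light of those already found. Zhang, Jiang and Lan (2018) proved sure screening results for nine such algorithms, with a number of iterations of order $\operatorname{var}(y)/\beta_{\min}^2$. For orthogonal matching pursuit with small noise, the results of T. Zhang (2011) give recovery of $s$ predictors in $O(s)$ iterations from $O(s\log p)$ observations.

The other remedy is to study the design first and correct the scores for correlation, as in tilting (Cho and Fryzlewicz, 2012) and high-dimensional least squares projection (Wang and Leng, 2016). For linear one-step rules, Wang, Leng and Dunson (2015) suggested that a sample size quadratic in the sparsity might be a common requirement.

These results do not say whether a good enough correction would make iteration unnecessary, or what a second or third iteration is worth. We answer both questions for Gaussian designs with $\log n\ll\log p\ll n$, within two classes of algorithms defined in Section 2.2. With ideal selection and a condition number close to one, the critical sample sizes for one, two and three iterations are
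$$2s^{2}\log p,\qquad 2s^{4/3}\log p,\qquad 2s^{8/7}\log p ,$$
and in general $2s^{1+1/(2^R-1)}\log p$. About $\log_2\log s$ iterations are therefore needed to come within a logarithmic factor of $s\log p$. The lower bound places no restriction on the form of the scores or on the time spent preprocessing the design. To our knowledge, no matching bounds of this kind were known for iterative screening.

The obstacle is correlation too weak to be estimated. A group of $h$ relevant predictors can cancel the marginal signal of about $2h^2\log p/n$ others, while the design remains indistinguishable from an independent one. The hidden group can conceal a third group in the same way, and so on. We prove that an iteration uncovers at most one group. We also prove that stronger concealment can be neutralized in advance from the design alone.

Several ingredients have antecedents.

- Hiding a bias in an unknown covariance matrix underlies the lower bounds of Cai and Guo (2017).
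- Chains that reveal one link per round are classical in optimization (Nemirovski, 1994).
- Proposition 2(i) is the soft covering lemma (Han and Verdú, 1993).
- Our use of random pools is related to cell sampling (Panigrahy, Talwar and Wieder, 2010).
- Our decorrelating matrix is a joint version of the row-by-row construction of Javanmard and Montanari (2014).
- The squaring recursion also governs parallel maximum finding (Valiant, 1975).

Chen, Li, Tian and Zhu (2026) recently found a different quadratic gap in variable selection, in which the signal and the noise may be chosen after the design. Here all parameters are fixed before the data are drawn.

Section 2 defines the algorithms. Section 3 gives the assumptions and the theorems. Section 4 states some preliminary results and derives the theorems from them, and Section 5 lists what remains open. The preliminary results are proved in the Appendix.

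## 2. Background

### 2.1 Models and notation

We observe
$$Y=X\beta+\epsilon ,$$
where $X=[X_1,\dots,X_p]\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The true model is $\mathcal T=\{j:\beta_j\ne0\}$, its size is $t\ge1$, and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\varphi$ for the law $N(0,I_n)$. Put
$$q=\frac{n}{2\log p},\qquad \gamma_R=\frac{2^R}{2^R-1}.$$
All limits are taken as $n\to\infty$.

### 2.2 Iterative screening algorithms

An algorithm with $R$ iterations, $d$ candidates per iteration and $K$-bit summaries starts from $\mathcal S_0=\emptyset$ and an empty record $\Pi_0$. It proceeds as follows.

*Step 0 (preprocessing).* From the whole design, but without $Y$, compute a summary $m_j=m_j(X)$ for each predictor. Each summary takes at most $2^K$ values.

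*Step 1 (screening).* In iteration $k$, give each $j\notin\mathcal S_{k-1}$ a score
$$\psi_k(j,X_j,m_j,Y,\Pi_{k-1}).$$
The candidate set $\mathcal A_k$ consists of the $d$ highest scorers, with ties broken by index.

*Step 2 (selection).* Choose $\mathcal S_k\subset\mathcal A_1\cup\dots\cup\mathcal A_k$ and update the record. Return to Step 1 until $k=R$.

The maps $m_j$ and $\psi_k$ are arbitrary measurable functions. A summary can hold, to very high precision, row $j$ of any $p\times n$ matrix computed from $X$, or the columns of a neighbourhood of $j$ chosen from $X$. We consider two types of algorithms.

**Type 1 (arbitrary preprocessing, ideal selection).** The selection step returns $\mathcal S_k=\mathcal T\cap(\mathcal A_1\cup\dots\cup\mathcal A_k)$. The record consists of $\mathcal S_1,\dots,\mathcal S_k$ and $(X_i,m_i,\beta_i)$ for $i\in\mathcal S_k$.

**Type 2 (idle preprocessing, arbitrary selection).** The record consists of $\mathcal A_1,\dots,\mathcal A_k$ and $(X_i,m_i)$ for all their members. The set $\mathcal S_k$ is any function of $Y$ and the record. The preprocessing must be *idle on independent predictors*: when $\Sigma=I_p$, all summaries equal a fixed blank symbol with probability tending to one.

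Type 1 isolates the screening step by making the selection step perfect. When $R=1$ there is no idealization, since $\mathcal T\subset\mathcal S_1$ is the same as $\mathcal T\subset\mathcal A_1$.

Type 2 uses no oracle. With blank summaries it contains the nine algorithms of Zhang, Jiang and Lan (2018), with any loss, penalty and tuning rule applied to the candidates. It also allows corrections based on a thresholded correlation graph that is empty with probability tending to one under independence.

## 3. Sure screening thresholds of iterative algorithms

### 3.1 Technical assumptions

The integers $p,s,R,d,K$ may depend on $n$. The constant $\tau>1$ is fixed.

**(A1)** $R\log n=o(\log p)$ and $q^{2^{-R}}\to\infty$.

**(A2)** The parameter $(\beta,\Sigma,\sigma)$ belongs to the set $\Theta(s,\tau)$ on which $\Sigma$ has unit diagonal and
$$\lambda_{\max}(\Sigma)\le\tau\lambda_{\min}(\Sigma),\qquad \|\beta\|^2\le s\beta_{\min}^2,\qquad \sigma^2\le s\beta_{\min}^2 .$$

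**(A3)** $K=p^{o(1)}$.

For fixed $R$, (A1) says $\log n\ll\log p\ll n$, which includes the usual regime $\log p\asymp n^{\xi_p}$ with $0<\xi_p<1$. Assumption (A2) implies $t\le s$ and imposes nothing on marginal correlations. Under (A1), assumption (A3) allows summaries of any length polynomial in $n$. Algorithms may know $s$ and $\tau$.

### 3.2 Main theorems

We begin with the lower bound.

**Theorem 1.** *Assume (A1) and (A3), and fix $\theta\in(0,1)$. Suppose that $d\le p^{1-\theta}$ and*
$$n\le(2-\theta)\,s^{\gamma_R}\log p .$$
*Then every algorithm of Type 1 or Type 2 satisfies*
$$\inf_{\Theta(s,\tau)}P(\mathcal T\subset\mathcal A_1\cup\dots\cup\mathcal A_R)\to0 .$$
*This remains true if the infimum is restricted to $\beta\in\{0,1\}^p$, to any prescribed $\sigma\in[0,\sqrt s]$, and to matrices with $\|\Sigma-I_p\|=O(q^{-2^{-R-1}})$.*

**Remark 1.** For $R=1$, the theorem rules out every one-step rule with short summaries, linear or not, below $2s^2\log p$. It applies to finite-precision versions of the projection $X^\top(XX^\top)^{-1}Y$, and so conflicts with part of the range stated in Theorem 2 of Wang and Leng (2016). Under (A1) and (A2), $\|XX^\top/p-I_n\|=O_P(\sqrt{n/p})$, so that projection is essentially marginal screening.

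The next theorem gives the converse.

**Theorem 2.** *Assume (A1) and fix $\theta>0$. Suppose that*
$$n\ge(2+\theta)\,\tau\,s^{\gamma_R}\log p. \tag{1}$$
*Then there is a Type 1 algorithm with $d=2s$ and $K=O(n\log n)$ such that*
$$\inf_{\Theta(s,\tau)}P(\mathcal T\subset\mathcal S_R)\to1 .$$

**Remark 2.** The two bounds differ only by the factor $\tau$. If $\tau$ is allowed to decrease to one slowly enough, the threshold is $2s^{\gamma_R}\log p$, constant included.

**Remark 3.** In the notation of Zhang, Jiang and Lan (2018), take $\log p\asymp n^{\xi_p}$ and $s\asymp n^{\xi_y+2\xi_\beta}$, with no separate restriction on $t$. The boundary for $R$ iterations is then
$$\xi_p+\gamma_R(\xi_y+2\xi_\beta)=1 .$$
When $\xi_y=0$ and $R\to\infty$, it tends to $\xi_p+2\xi_\beta=1$. This is the boundary that Fan and Lv (2008) reach in one step under the marginal correlation assumption.

We now remove the oracle from the upper bound.

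**Theorem 3.** *Assume (A1), and restrict $\Theta(s,\tau)$ to $\sigma\le\beta_{\min}$. In each of the following cases there is a Type 2 algorithm with $d=2s$ and $K=O(n\log n)$ for which the conclusion holds uniformly.*

*(i) Suppose that $\beta_{\min}$ is known, every $\beta_j$ is an integer multiple of it, and (1) holds. Then $P(\mathcal S_R=\mathcal T)\to1$.*

*(ii) Suppose that $R$ is fixed and $n\ge Cs^{2R/(2R-1)}\log p$ for a sufficiently large $C=C(R,\tau)$. Then $P(\mathcal T\subset\mathcal S_R)\to1$.*

**Remark 4.** The parameters in Theorem 1 with $\sigma\le1$ belong to the class in (i). On that class, the threshold is therefore determined for every $R$ without an oracle. Since $2R=2^R$ for $R=1,2$, part (ii) shows that the orders $s^2\log p$ and $s^{4/3}\log p$ are exact for Type 2 algorithms with arbitrary coefficients.

The thresholds can also be solved for the number of iterations.

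**Corollary 1.** *Assume (A3), $(\log n)^2\le\log p$, $q/s\to\infty$ and $d=2s$. Put*
$$R^*=\log_2\frac{\log q}{\log(q/s)} .$$
*No algorithm of either type with $R\le R^*-1$ has the sure screening property uniformly on $\Theta(s,\tau)$. The algorithm of Theorem 2 has it with $R=\lceil R^*\rceil+1$.*

If $q/s$ grows no faster than a power of $\log s$, then $R^*\sim\log_2\log s$.

## 4. Technical details

### 4.1 Preliminary results

**The least favourable model.** Propositions 1–4 are stated under the hypotheses of Theorem 1, for large $n$. Let $\alpha=\theta/100$ and $q_0=q/(1-20\alpha)$. Define
$$h_R=1,\qquad h_k=\big\lceil\sqrt{q_0h_{k+1}}\,\big\rceil\quad(0\le k<R),\qquad t=h_0+\dots+h_R .$$
Split the labels $1,\dots,t$ into layers $\mathcal L_0,\dots,\mathcal L_R$ with $|\mathcal L_k|=h_k$. We write $\mathcal L_{<k}$ and $\mathcal L_{\ge k}$ for the corresponding unions.

Let $Z_1,\dots,Z_t$ be independent with law $\varphi$, and let $V_{R+1}=0$. For $k=R,\dots,0$, let $\rho_k^2$ be the variance of one coordinate of $V_{k+1}/h_k$, and set
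$$Q_l=\sqrt{1-\rho_k^2}\,Z_l-\frac{V_{k+1}}{h_k}\quad(l\in\mathcal L_k),\qquad V_k=\sqrt{1-\rho_k^2}\sum_{l\in\mathcal L_k}Z_l . \tag{2}$$
Each $Q_l$ has law $\varphi$. Moreover $\rho_R=0$, and $\rho_k^2\le h_{k+1}/h_k^2\le1/q_0$ for $k<R$. The vectors of layer $k$ sum to $V_k-V_{k+1}$, so
$$\sum_{l\in\mathcal L_{\ge k}}Q_l=V_k . \tag{3}$$

Fix disjoint blocks $\mathcal G_1,\dots,\mathcal G_t\subset\{1,\dots,p\}$ of size $g=\lfloor p/t\rfloor$. Independently, draw $I_l$ uniformly from each $\mathcal G_l$ and draw a matrix $X^\circ$ with independent $\varphi$ columns. To *plant* label $l$ is to overwrite column $I_l$ of $X^\circ$ by $Q_l$.

The design $X$ has all labels planted, and $\beta$ is the indicator vector of $\mathcal T=\{I_1,\dots,I_t\}$. Given the positions, this is a model as in Section 2.1. By (3), $Y=V_0+\epsilon$.

**Proposition 1.** *We have $t\le\min(s,n)$ and $\|\Sigma-I_p\|=O(q^{-2^{-R-1}})$. Hence the model belongs to $\Theta(s,\tau)$, and $t=p^{o(1)}$.*

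We write $\approx$ between random elements whose laws are within total variation distance $p^{-c}$, for some $c=c(\theta)>0$. Since $t=p^{o(1)}$, we may chain a number of such relations that is polynomial in $t$, at the cost of a smaller $c$.

Call $Q$ *weakly dependent on* a random element $F$ if, given $F$, it has law $N(\mu,(1-\rho^2)I_n)$, where $\mu=\mu(F)\sim N(0,\rho^2I_n)$ and $\rho$ is nonrandom with
$$n\rho^2\le2(1-19\alpha)\log p .$$
This inequality holds whenever $\rho^2\le(1+o(1))/q_0$.

The first part of the next proposition says that such a vector is invisible in a large block. The second says that suitable summaries of the block carry almost no information about it.

**Proposition 2.** *Let $Q$ be weakly dependent on $F$. Let $C^\circ$ consist of $g_1$ independent $\varphi$ columns, independent of $(F,Q)$. Obtain $C^+$ by overwriting an independently and uniformly chosen column with $Q$.*

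*(i) If $g_1\ge p^{1-4\alpha}$, then $(F,C^+)\approx(F,C^\circ)$.*

*(ii) Let $g_1=g$. Let $D$ be a function of $F$ such that $(D,Q)\approx(D,Q^\circ)$, where $Q^\circ\sim\varphi$ is independent of $D$. Let*
$$W(C)=\big(W_0(D,C),\,W_1(F,C)\big),$$
*where $W_0$ has at most $p^{1-3\alpha}$ bits and $W_1$ has at most $p^{2\alpha}$ bits. Then*
$$(F,Q,W(C^+))\approx(F,Q,W(C^\circ)).$$

The planted structure stays invisible even if one of its vectors is disclosed.

**Proposition 3.** *Plant any fixed set of labels, and let $l$ be any label. Let $D$ be the resulting design outside $\mathcal G_l$, and let $D^\circ$ be the same part of $X^\circ$. Then $(Q_l,D)\approx(Q_l,D^\circ)$. In particular, $X\approx X^\circ$.*

The central step shows that knowing the layers before $k$, summaries included, does not help to recognize a predictor beyond layer $k$.

**Proposition 4.** *Let $0\le k<R$, $l\in\mathcal L_{\ge k+1}$ and $N=\lceil p^\alpha\rceil$. Form the unordered set $\mathcal J$ from $I_l$ and $N-1$ other uniformly chosen members of $\mathcal G_l$. Then every function of*
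$$\mathcal V=\Big(Y,\ (I_u,X_{I_u},m_{I_u})_{u\in\mathcal L_{<k}},\ \mathcal J,\ (X_j,m_j)_{j\in\mathcal J}\Big)$$
*equals $I_l$ with probability at most $p^{-c}$, for some $c=c(\theta)>0$.*

**Decorrelation.** Propositions 5 and 6 assume (A1), (A2) and $s/q\to0$. Fix $\eta\in(0,1/8)$. For a matrix $A\in\mathbb R^{p\times n}$ with rows $a_j^\top$, put $\Delta=AX-I_p$. Call $A$ *admissible* if its entries are multiples of $n^{-3}$, every $\|a_j\|^2\le2\tau/n$, and
$$|u^\top\Delta v|\le(1+\eta)\sqrt{w/q}\,\big(\sqrt\tau\,\|u\|\|v\|+|u^\top v|\big) \tag{4}$$
whenever $w=|\operatorname{supp}u\cup\operatorname{supp}v|\le\sqrt{sq}$. Admissibility can be checked from $X$ alone.

**Proposition 5.** *With probability tending to one uniformly in $\Sigma$, rounding the entries of $\Sigma^{-1}X^\top/n$ to multiples of $n^{-3}$ gives an admissible matrix.*

An admissible matrix squares the undiscovered signal, measured relative to $q$.

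**Proposition 6.** *Let $A$ be admissible, $b>0$ and $\|\zeta\|_\infty\le\eta b$. Suppose that all nonzero entries of $v$ have magnitude at least $b$, and that $z=\|v\|^2/b^2\le s$. For a set $\mathcal S$, let $\mathcal A$ contain the $2s$ indices outside $\mathcal S$ with the largest $|(AXv+\zeta)_j|$. Let $v'$ equal $v$ outside $\mathcal S\cup\mathcal A$ and zero elsewhere. Then, for large $n$,*
$$\frac{\|v'\|^2}{b^2}\le\Big(\frac{1+\eta}{1-4\eta}\Big)^2\,\frac{\tau z^2}{q}.$$

### 4.2 Proof of main theorems

**Proof of Theorem 1.** By Proposition 1, it suffices to bound the success probability averaged over the random positions.

Say that iteration $k+1$ *jumps* if $\mathcal A_{k+1}$ contains $I_l$ for some $l\in\mathcal L_{\ge k+1}$. If none of the $R$ iterations jumps, the predictor in layer $R$ is never a candidate. For $0\le k<R$ and $l\in\mathcal L_{\ge k+1}$, let $\mathcal E_{k,l}$ be the event that iteration $k+1$ is the first to jump and $I_l\in\mathcal A_{k+1}$. On this event, all relevant candidates of the first $k$ iterations belong to $\mathcal L_{<k}$.

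**Case 1: Type 1 algorithms.** For $r=(r_1,\dots,r_k)\in\{0,\dots,t\}^k$, define a virtual run as follows. In iteration $i\le k$, it retains the $r_i$ highest scorers among the unretained predictors of $\mathcal L_{<k}$, or all of them if fewer remain. Its record is a function of $Y$ and $(I_u,X_{I_u},m_{I_u})_{u\in\mathcal L_{<k}}$. This record defines virtual scores for iteration $k+1$.

In the actual run, the relevant candidates are always the highest scorers among the unretained relevant predictors. Thus, on $\mathcal E_{k,l}$, the actual record after $k$ iterations equals the virtual record for some $r$. No member of $\mathcal G_l$ has been retained, so $I_l$ has one of the $d$ highest virtual scores in $\mathcal G_l$.

Fix $r$, call this last event $\mathcal B$, and draw $\mathcal J$ as in Proposition 4. Given $\mathcal B$, the index $I_l$ is the highest scorer in $\mathcal J$ with probability at least $1-Nd/(g-1)\ge1/2$. That highest scorer is a function of $\mathcal V$. Hence $P(\mathcal B)\le2p^{-c}$.

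Summing over $k$, $l$ and $r$, the probability of a jump is at most
$$2Rt(t+1)^Rp^{-c},$$
which tends to zero by (A1).

**Case 2: Type 2 algorithms.** Since $X\approx X^\circ$, all summaries are blank with probability tending to one. We may therefore replace the algorithm by the one that always uses blank summaries.

Fix $k$ and $l$. Consider the run in which the indices $I_u$, $u\in\mathcal L_{\ge k}\setminus\{l\}$, are barred from being candidates. On $\mathcal E_{k,l}$, it agrees with the actual run for $k$ iterations and then makes $I_l$ a candidate.

The barred run is a function of $Y$, the barred indices and the unbarred columns. By (2), $Y$ and the planted vectors of $\mathcal L_{<k}$ involve only the $Z_u$ of layers at most $k$. The vector $Q_l$ involves only those of later layers. Thus the columns in $\mathcal G_l$ are independent $\varphi$ vectors, jointly independent of $I_l$ and of the other inputs to the run.

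It follows that $I_l$ is independent of the barred run, so $P(\mathcal E_{k,l})\le d/g$. Finally, $Rtd/g\to0$. ∎

**Proof of Theorem 2.** Condition (1) gives $s/q\le q^{-2^{-R}}\to0$. Choose $\eta\in(0,1/8)$ with
$$\Big(\frac{1+\eta}{1-4\eta}\Big)^2<1+\frac\theta4, \tag{5}$$
and put $q_1=q/\{\tau(1+\theta/4)\}$. By (1), $q_1>s^{\gamma_R}$.

The preprocessing is as follows. If the rounded matrix $X^\top/n$ is admissible, take it as $A$ and leave all summaries blank, since $a_j$ can then be computed from $X_j$. Otherwise take the first admissible matrix in a fixed enumeration, and let $m_j$ encode $a_j$. This needs $O(n\log n)$ bits. By Proposition 5, an admissible matrix exists with probability tending to one. The same proposition with $\Sigma=I_p$ shows that the preprocessing is idle on independent predictors.

Let $b=\beta_{\min}$ and $\zeta=A\epsilon$. Since $A$ depends only on $X$, a Gaussian union bound gives, with probability tending to one,
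$$\|\zeta\|_\infty\le2\sigma\sqrt{\tau/q}\le\eta b . \tag{6}$$
We work on the event that $A$ is admissible and (6) holds.

In iteration $k+1$, use the scores $|a_j^\top(Y-X_{\mathcal S_k}\beta_{\mathcal S_k})|$. They equal $|(AXv_k+\zeta)_j|$, where $v_k$ is $\beta$ with its entries in $\mathcal S_k$ set to zero. Put $z_k=\|v_k\|^2/b^2$, so that $z_0\le s$. Proposition 6 and induction give $z_{k+1}\le z_k^2/q_1\le s$. Therefore
$$z_R\le\frac{s^{2^R}}{q_1^{\,2^R-1}}<1 . \tag{7}$$
Every nonzero entry of $v_R$ contributes at least one to $z_R$, so $v_R=0$. ∎

**Proof of Theorem 3.** In both cases $\delta=\sqrt{s/q}\to0$. We use the preprocessing and the event of the preceding proof, with any fixed $\eta\in(0,1/8)$ in case (ii). Starting from $\hat\beta^{(0)}=0$, iteration $k+1$ uses the scores
$$|a_j^\top(Y-X\hat\beta^{(k)})| .$$
It then sets $\mathcal U=\mathcal S_k\cup\mathcal A_{k+1}$ and computes the vector $\tilde\beta$ supported on $\mathcal U$ that solves
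$$a_i^\top(Y-X\tilde\beta)=0,\qquad i\in\mathcal U .$$
These operations are permitted for Type 2 algorithms.

In both cases below, $|\mathcal U|=O(s)$, so (4) gives $\|\Delta_{\mathcal U\mathcal U}\|=O(\delta)$. Let $v'$ be the part of $\beta$ outside $\mathcal U$, and let $f=\beta-v'-\tilde\beta$. Then $f$ is supported on $\mathcal U$ and
$$f_{\mathcal U}=-(I+\Delta_{\mathcal U\mathcal U})^{-1}(\Delta v'+\zeta)_{\mathcal U}.$$
By (4), (6) and $\sigma\le b$,
$$\|f\|\le C\delta(\|v'\|+b). \tag{8}$$

**Case (i).** Obtain $\hat\beta^{(k+1)}$ by rounding $\tilde\beta$ to the nearest multiples of $b$, and let $\mathcal S_{k+1}$ be its support. Put $v_k=\beta-\hat\beta^{(k)}$ and $z_k=\|v_k\|^2/b^2$.

Suppose inductively that $z_k\le s$. Then $|\mathcal U|\le4s$. Proposition 6 applies to $v_k$, whose part outside $\mathcal U$ is $v'$.

If $v'=0$, then (8) gives $\|f\|<b/2$, and rounding recovers $\beta$. Otherwise $\|v'\|\ge b$. Rounding at most doubles the error in each coordinate, so
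$$\|v_{k+1}\|^2\le\|v'\|^2+4\|f\|^2=(1+o(1))\|v'\|^2 .$$
Since (5) is strict, we again obtain $z_{k+1}\le z_k^2/q_1\le s$. By (7), $\hat\beta^{(R)}=\beta$.

**Case (ii).** Take $\mathcal S_{k+1}=\mathcal U$ and $\hat\beta^{(k+1)}=\tilde\beta$. Constants may now depend on $R$ and $\tau$. Write $\beta-\hat\beta^{(k)}=v_k+f_k$, where $v_k$ is the part outside $\mathcal S_k$, and put $z_k=\|v_k\|^2/b^2$. This sequence is nonincreasing. If $v_k\ne0$, then (8) gives $\|f_k\|\le C\delta\|v_k\|$.

Outside $\mathcal S_k$, the scores are the magnitudes of the entries of $v_k+\Delta(v_k+f_k)+\zeta$. By (4), any $s$ coordinates of $\Delta(v_k+f_k)$ have norm $o(b\sqrt s)$. Hence fewer than $2s$ scores exceed $2\eta b$, and every $j\in\operatorname{supp}v_{k+1}$ has score at most $2\eta b$. For such $j$,
$$(1-3\eta)|\beta_j|\le|(\Delta v_k)_j|+|(\Delta f_k)_j| .$$
Apply (4) to the first term with $w\le z_k$, and to the second with $w=O(s)$. This gives
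$$\sqrt{z_{k+1}}\le C\big(\sqrt{z_k/q}+\delta^2\big)\sqrt{z_k}.$$
Thus $z_1\le Cs\delta^2$, and then $\sqrt{z_k/q}\le C\delta^2$ for every $k\ge1$. Consequently
$$z_R\le Cs\,\delta^{4R-2}=Cs(s/q)^{2R-1},$$
which is less than one under the stated condition on $n$. ∎

**Proof of Corollary 1.** With $x=q/s\to\infty$, we have
$$q^{2^{-R}}=x^{2^{R^*-R}},\qquad s^{\gamma_R}/q=x^{\gamma_R(2^{R^*-R}-1)} .$$
For $R\le\lceil R^*\rceil+1$, the first quantity diverges and $R=O(\log\log n)$, so (A1) holds. The second quantity diverges if $R\le R^*-1$, and tends to zero if $R=\lceil R^*\rceil+1$. Apply Theorems 1 and 2. ∎

## 5. Discussion

For the Gaussian models and the two types of algorithms studied here, preprocessing the design cannot replace iteration. With ideal selection, or with coefficients of a known common magnitude and $\sigma\le\beta_{\min}$, $R$ iterations correspond exactly to the sparsity exponent $1+1/(2^R-1)$.

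Three questions remain open.

1. Our preprocessing involves exponentially many constraints. We do not know whether the same thresholds can be reached in polynomial time.
2. For arbitrary coefficients, no oracle and $R\ge3$, we only place the exponent between $2^R/(2^R-1)$ and $2R/(2R-1)$.
3. For $R\ge2$, Theorem 1 does not cover algorithms that combine preprocessing that is not idle with unrestricted use of irrelevant candidates.

## Appendix A. Proof of preliminary results

We use three standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 2 and 6).

**(F1)** Consider $M\ge2$ centred averages, each of $g$ independent variables with values in $[0,B]$ and variances at most $B$. If $B\log M\le g$, their maximum has expectation at most $C\sqrt{B\log M/g}$.

**(F2)** Consider $M$ functions of $g$ independent variables. Suppose that each changes by at most $4/g$ when one variable is changed. Then the expectation of their maximum is at most their largest expectation plus $\sqrt{8\log M/g}$.

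**(F3)** For independent standard normal variables $G_i$, a real vector $\lambda$ and $x>0$,
$$P\Big(\Big|\sum_i\lambda_i(G_i^2-1)\Big|>2\|\lambda\|\sqrt x+2\|\lambda\|_\infty x\Big)\le2e^{-x}.$$

**Proof of Proposition 1.** Downward induction on $k$ gives
$$1\le h_k/q_0^{\,1-2^{k-R}}\le(1+q_0^{-1/2})^2 .$$
Put $\omega=q_0^{-2^{-R}}$, which tends to zero by (A1). Then $h_{k+1}/h_k\le2\omega^{2^k}$. Hence $t=(1+o(1))q_0^{1/\gamma_R}\le n$. Also
$$q_0\le\frac{1-\theta/2}{1-\theta/5}\,s^{\gamma_R}$$
and $\gamma_R\le2$, so $t\le s$.

By (2), the planted coordinates in one row are obtained from a standard normal vector by a matrix $H_1+H_2$. Here $H_1$ is diagonal with entries $\sqrt{1-\rho_k^2}$. The nonzero blocks of $H_2$ map layer $k+1$ to layer $k$ and have norm at most $\sqrt{h_{k+1}/h_k}$. They occupy disjoint rows and disjoint columns, so $\|H_2\|=O(\sqrt\omega)$. Therefore $\|\Sigma-I_p\|=O(\sqrt\omega)$. ∎

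**Proof of Proposition 2.** Let $\ell_F$ be the density with respect to $\varphi$ of $Q$ given $F$. Put $B=p^{1-18\alpha}$ and $Z=(Q-\mu)/\sqrt{1-\rho^2}$. Then
$$\log\ell_F(Q)=-\frac n2\log(1-\rho^2)+\frac12(Q-Z)^\top(Q+Z).$$
The first term is at most $(1-19\alpha+o(1))\log p$.

The Gaussian vectors $Q-Z$ and $Q+Z$ are independent, and the product of their coordinate standard deviations is $2\rho$. The second term therefore has moment generating function $(1-\lambda^2\rho^2)^{-n/2}$. Chernoff's bound with $\lambda=\alpha/2$ gives
$$P(\ell_F(Q)>B)\le p^{-\alpha^2/4+o(1)} . \tag{9}$$

*(i)* Given $F$, the density of $C^+$ with respect to the law of $C^\circ$ is $g_1^{-1}\sum_j\ell_F(x_j)$. Replace $\ell_F$ by $\ell_F\mathbf 1\{\ell_F\le B\}$, whose variance under $\varphi$ is at most $B$. The total variation distance is then bounded as
$$\mathbb E\Big(1-\frac1{g_1}\sum_j\ell_F(C_j^\circ)\Big)_+\le P(\ell_F(Q)>B)+\sqrt{B/g_1}.$$
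Both terms are at most a negative power of $p$.

*(ii)* The function $\pi_D(x)=\mathbb E[\ell_F(x)\mid D]$ is the density of $Q$ given $D$. Since $P(\pi_D(Q^\circ)>2)\le\frac12P(\pi_D(Q)>2)$, the hypothesis on $D$ gives
$$P(\pi_D(Q)>2)\le2p^{-c}. \tag{10}$$
Define
$$\bar\ell_F(x)=\ell_F(x)\,\mathbf 1\{\ell_F(x)\le B,\ \pi_D(x)\le2\}.$$
Then $\bar\ell_F\le B$, and $\mathbb E[\bar\ell_F(x)\mid D]\le2$ for every $x$.

Let $f(F,x,w)$ be any test function with values in $[0,1]$, and set
$$\Gamma(w)=\frac1g\sum_j\bar\ell_F(C_j^\circ)f(F,C_j^\circ,w)-\int\bar\ell_F(x)f(F,x,w)\,\varphi(dx).$$
Given $F$ and the overwritten position $j$, the block $C^+$ has density $\ell_F(x_j)$. This change of measure, together with (9) and (10), yields
$$\mathbb Ef(F,Q,W(C^+))-\mathbb Ef(F,Q,W(C^\circ))\le p^{-c}+\mathbb E\,\Gamma(W(C^\circ)), \tag{11}$$
after decreasing $c$.

For each possible value $w_0$ of $W_0$, put
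$$\Gamma^*(w_0)=\mathbb E\Big[\max_{w_1}\Gamma(w_0,w_1)\,\Big|\,D,C^\circ\Big].$$
Because $W_0$ is a function of $(D,C^\circ)$, the last term of (11) is at most $\mathbb E\max_{w_0}\Gamma^*(w_0)$.

Applying (F1) conditionally on $F$ gives
$$\mathbb E[\Gamma^*(w_0)\mid D]\le C\sqrt{Bp^{2\alpha}/g}.$$
For fixed $D$, changing one column of $C^\circ$ from $x$ to $x'$ changes $\Gamma^*(w_0)$ by at most
$$\frac1g\,\mathbb E[\bar\ell_F(x)+\bar\ell_F(x')\mid D]\le\frac4g .$$
Hence (F2), applied conditionally on $D$, gives
$$\mathbb E\max_{w_0}\Gamma^*(w_0)\le C\sqrt{Bp^{2\alpha}/g}+\sqrt{8p^{1-3\alpha}/g}.$$
Since $g=p^{1-o(1)}$, this is at most a negative power of $p$. Taking the supremum over $f$ in (11) completes the proof. ∎

**Proof of Proposition 3.** Let $l\in\mathcal L_k$. List the planted labels other than $l$ in order of decreasing layer. We claim that each $Q_u$ in the list is weakly dependent on $Q_l$ and its own predecessors.

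The vectors are jointly Gaussian, with independent and identically distributed rows and unit variances. It is therefore enough to show that the conditioning explains variance at most $(1+o(1))/q_0$ in each coordinate of $Q_u$.

If $u\notin\mathcal L_{k+1}$, then $Z_u$ is independent of $Q_l$ and of the predecessors. By (2), the explained variance is at most $1/q_0$.

If $u\in\mathcal L_{k+1}$, enlarge the conditioning to $Q_l$ and all $Z_{u'}$ with $u'\in\mathcal L_{\ge k+1}\setminus\{u\}$. The only information on $Z_u$ is then the vector
$$\sqrt{1-\rho_k^2}\,Z_l-\sqrt{1-\rho_{k+1}^2}\,Z_u/h_k .$$
So the explained variance is at most $\rho_{k+1}^2+(1+o(1))h_k^{-2}$. When $k+1=R$, the first term vanishes and $h_k^{-2}\le1/q_0$. Otherwise $h_k^{-2}\le1/(q_0h_{k+1})=o(1/q_0)$. This proves the claim.

Now remove the labels from the end of the list, one at a time, by Proposition 2(i). Each time, $F$ consists of $Q_l$, the preceding planted vectors, and the positions and columns of $X^\circ$ outside the current block. This gives $(Q_l,D)\approx(Q_l,D^\circ)$.

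Finally, $Q_l$ has law $\varphi$ and is independent of $X^\circ$. Planting it alone does not change the law of the design, so $X\approx X^\circ$. ∎

**Proof of Proposition 4.** Write $X^{[k]}$ for the design in which only $\mathcal L_{\ge k}$ is planted.

*Step 1: reduction to pools.* For each $u\in\mathcal L_{<k}$, generate $I_u$ by first drawing a uniform subset of $\mathcal G_u$ of size $\lceil p^{1-4\alpha}\rceil$ and then drawing $I_u$ uniformly from it. Condition on these pools, and let $\mathcal P$ be their union. We do not condition on $\mathcal J$. Put
$$\mathcal V'=\big(V_k,\ \mathcal J,\ (X_j,m_j)_{j\in\mathcal P\cup\mathcal J}\big).$$

Given $\mathcal J$, the pairs $(I_u,Z_u)_{u\in\mathcal L_{\ge k}}$ and the columns outside $\mathcal P$, the joint law of $X_{\mathcal P}$ and $(I_u)_{u\in\mathcal L_{<k}}$ depends only on $V_k$. If $X_{\mathcal P}$ is given as well, the law of these positions depends only on $(V_k,X_{\mathcal P})$. Also, by (3),
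$$Y=\sum_{u\in\mathcal L_{<k}}X_{I_u}+V_k+\epsilon .$$
Thus $\mathcal V$ can be generated from $\mathcal V'$ with independent randomness, preserving its joint law with $I_l$. It suffices to show that $I_l$ cannot be guessed from $\mathcal V'$.

*Step 2: removing the layers before $k$.* Apply Proposition 2(i) to the pools of $\mathcal L_0$, then to those of $\mathcal L_1$, and so on up to $\mathcal L_{k-1}$. When label $u$ is treated, no other vector still planted involves $Z_u$. Hence $Q_u$ is weakly dependent on the remaining variables. We obtain
$$\big(X,\mathcal J,(I_u,Z_u)_{u\in\mathcal L_{\ge k}}\big)\approx\big(X^{[k]},\mathcal J,(I_u,Z_u)_{u\in\mathcal L_{\ge k}}\big).$$
We may therefore compute the columns and summaries in $\mathcal V'$ from $X^{[k]}$.

*Step 3: removing layer $k$ while keeping $V_k$.* Treat the labels $u\in\mathcal L_k$ one at a time. Let $D$ be the current design outside $\mathcal G_u$, and let
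$$F=\big(D,\ \mathcal J,\ (I_{u'},Z_{u'})_{u'\in\mathcal L_{\ge k}\setminus\{u\}}\big).$$
By (2), $Q_u$ is weakly dependent on $F$. By Proposition 3, $(D,Q_u)\approx(D,Q^\circ)$.

Take $W_0=(m_j)_{j\in\mathcal P}$ and $W_1=(m_j)_{j\in\mathcal J}$. The first is a function of $D$ and the block $\mathcal G_u$, and has at most $tK\lceil p^{1-4\alpha}\rceil\le p^{1-3\alpha}$ bits. The second is a function of $F$ and the block, and has at most $NK\le p^{2\alpha}$ bits.

The pair $(\mathcal V',I_l)$ is a function of $(F,Q_u,W_0,W_1)$. By Proposition 2(ii), we may compute the summaries with label $u$ unplanted, leaving $V_k$ unchanged.

*Step 4: conclusion.* All columns and summaries in $\mathcal V'$ now come from $X^{[k+1]}$. By (2), $V_k$ is independent of $(X^{[k+1]},\mathcal J,I_l)$.

The variables $\mathcal J$, $I_l$ and $X^\circ_{\mathcal G_l}$ are independent of $Q_l$ and the design outside $\mathcal G_l$. Hence Proposition 3, applied to $l$, gives
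$$(X^{[k+1]},\mathcal J,I_l)\approx(X^\circ,\mathcal J,I_l).$$
In the last model, $I_l$ is uniform on $\mathcal J$ given $(V_k,X^\circ,\mathcal J)$. Any guess is therefore correct in the original model with probability at most $1/N+p^{-c}$. Decreasing $c$ gives the statement. ∎

**Proof of Proposition 5.** First take $A=\Sigma^{-1}X^\top/n$ without rounding. Then $\|a_j\|^2$ has the law of $(\Sigma^{-1})_{jj}\chi_n^2/n^2$, and $(\Sigma^{-1})_{jj}\le\tau$. Since $\log p=o(n)$, with probability tending to one every $\|a_j\|^2\le3\tau/(2n)$ and every $\|X_j\|^2\le2n$.

For unit vectors $u,v$, the quantity $u^\top\Delta v$ is a centred average of $n$ copies of $(u^\top\Sigma^{-1}\mathbf x)(v^\top\mathbf x)$, with $\mathbf x\sim N(0,\Sigma)$. The two factors have covariance $r=u^\top v$. The product $\nu$ of their standard deviations is at most $\sqrt\tau$. Their product has the law of
$$\tfrac12(\nu+r)G_1^2-\tfrac12(\nu-r)G_2^2 .$$
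Apply (F3) with $x=(1+\eta)w\log p$. Except with probability $2p^{-(1+\eta)w}$,
$$|u^\top\Delta v|\le(\sqrt\tau+|r|)\sqrt{(1+\eta)w/q}+\sqrt\tau\,(1+\eta)w/q . \tag{12}$$

For each of the at most $p^w$ supports of size $w$, take a $1/n$-net of its unit sphere with at most $(3n)^w$ points. By (A1),
$$\sum_{w\ge1}2\,(9n^2p^{-\eta})^w\to0,$$
so (12) holds for all pairs in all these nets with probability tending to one. For $w\le\sqrt{sq}=o(q)$, the last term of (12) is $o(\sqrt{w/q})$.

The corresponding $w\times w$ submatrices of $\Delta$ then have norm $o(1)$, so passing from the nets to all unit vectors costs $O(1/n)$. Rounding $A$ changes each entry of $\Delta$ by $O(n^{-2})$, and each such submatrix by $O(1/n)$ in norm. Both errors are $o(q^{-1/2})$. Since $\sqrt{1+\eta}<1+\eta$, inequality (4) follows. The rounded rows also satisfy $\|a_j\|^2\le2\tau/n$. ∎

**Proof of Proposition 6.** Let $e=AXv+\zeta=v+\Delta v+\zeta$, and let $w=|\operatorname{supp}v|\le z$.

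Suppose that a set $\mathcal D$ of $s$ indices outside $\operatorname{supp}v$ had $|e_j|>2\eta b$ throughout. Then (4) would give
$$\eta b\sqrt s<\|(\Delta v)_{\mathcal D}\|\le(1+\eta)\sqrt{2\tau s/q}\,\|v\|=o(b\sqrt s),$$
which is impossible. Thus fewer than $2s$ indices have $|e_j|>2\eta b$, and all of them lie in $\mathcal S\cup\mathcal A$.

For $j\in\operatorname{supp}v'$, it follows that $|e_j-\zeta_j|\le3\eta b\le3\eta|v_j|$. Hence $-v_j(\Delta v)_j\ge(1-3\eta)v_j^2$. Summing over these $j$ and applying (4) with $u=v'$ gives
$$(1-3\eta)\|v'\|^2\le(1+\eta)\sqrt{z/q}\,\big(\sqrt\tau\,\|v'\|\|v\|+\|v'\|^2\big).$$
For large $n$, we have $(1+\eta)\sqrt{z/q}\le\eta$. Moving the last term to the left proves the claim. ∎
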